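# A Short Convergence Proof for the Multiobjective Newton Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the semi-local convergence theorem of Fliege, Graña Drummond and Svaiter for Newton's method in multiobjective optimization. The objectives are twice continuously differentiable with positive definite Hessians. If the Hessians vary little near the starting point and the first Newton step is short enough, then all steps are full and the iterates converge superlinearly to a local Pareto optimum. We obtain every conclusion of the original theorem, with the same constants. The proof uses no Lagrange multipliers, no duality and no continuity of the optimal value of the subproblem. Contraction of the steps, optimality of the limit and the rate all come from one inequality. The quadratic rate for Lipschitz continuous Hessians follows in a few more lines.

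**Keywords:** Multiobjective optimization, Pareto optimality, Newton's method, semi-local convergence.

## 1 Introduction

A descent method for several objectives looks for a direction along which all of them decrease. Fliege and Svaiter [7] find one from the linear models of the objectives. Fliege, Graña Drummond and Svaiter [6] minimize the largest of the quadratic models instead, which gives a Newton method. Their main result [6, Theorem 7] is of Kantorovich type. From bounds on the Hessians in a ball and on the length of the first step, it deduces that the ball contains a local Pareto optimum and that the iterates converge to one superlinearly.

The proof in [6] rewrites the direction search problem as a constrained convex program, whose Karush–Kuhn–Tucker multipliers define a weighted sum of the objectives. Strong duality bounds the optimal value of the next subproblem in terms of the gradient of this sum, and a further estimate converts that value into a step length. Optimality of the limit is derived from the continuity of the optimal value, which needs its own proof. The rate is obtained by applying the first part of the theorem again, at late iterates and with new constants.

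The theory has since been extended to general ordering cones [9], sharpened by majorizing functions under Lipschitz-type conditions [12], and adapted to nonconvex [8] and composite [1] problems. The work closest to ours in purpose is that of Chen, Jiang, Tang and Yang [2], who give a simplified analysis of the rates for composite problems. They obtain weights from Sion's minimax theorem and prove a three-point inequality for the weighted objective. They assume strong convexity on the whole space and establish convergence by a separate argument, so the semi-local theorem is not among their results. Recent analyses of related second-order methods [3, 13] also use such weights. We know of no earlier proof of the semi-local theorem that avoids them, although our detailed comparison is confined to [6] and [2].

Our proof rests on the following observation. A full Newton step $s$ ends at a point $x^+$ where the quadratic *models* have no common descent direction. If the Hessians vary by at most $\varepsilon$ along the step, the *objectives* therefore satisfy

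$$
\max_j \nabla F_j(x^+)^T d\ \ge\ -\varepsilon\,\|s\|\,\|d\| \qquad\text{for every } d .
$$

Taking for $d$ the next Newton direction compares two consecutive steps directly. Keeping $d$ fixed and passing to the limit gives optimality.

The ingredients are classical. Item 1 of Lemma 1 is the first-order condition for a finite minimax problem [4]. The bound on $\theta$ in item 2 appears in [6, Lemma 5] and in [1], and the accompanying slope bound is familiar from proximal Newton methods [11]. Testing one optimality condition with the solution of another is a standard device for variational inequalities [10], as is comparing errors with step lengths for superlinear convergence [5]. From [6] we keep the form of the induction, the check of the unit step and the final use of strict convexity. Our contribution is to derive the theorem from the displayed inequality. The references serve only as credit: the proofs below need nothing beyond elementary calculus.

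Sections 2 and 3 fix the notation and recall the method. Section 4 contains the only lemma. Section 5 proves the main theorem and two corollaries, Section 6 treats Lipschitz continuous Hessians, and Section 7 concludes.

## 2 Notation

Throughout, $U\subset\mathbb R^n$ is open and $F=(F_1,\dots,F_m):U\to\mathbb R^m$. We keep the standing assumptions of [6]: $F$ is twice continuously differentiable, and $\nabla^2F_j(x)$ is positive definite for all $x\in U$ and all $j$. The index $j$ always ranges over $\{1,\dots,m\}$.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $B[x,r]$ for the closed ball with center $x$ and radius $r$. Vectors are compared componentwise. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite.

A point $\bar x\in U$ is *locally Pareto-optimal* if some neighborhood of $\bar x$ in $U$ contains no $y$ with $F(y)\le F(\bar x)$ and $F(y)\ne F(\bar x)$. Convergence $x_k\to\bar x$ is *superlinear* if $\|\bar x-x_{k+1}\|\le c_k\|\bar x-x_k\|$ for all large $k$, with $c_k\to0$.

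## 3 The Newton Method

For $x\in U$, the quadratic model of $F_j(x+u)-F_j(x)$ is

$$
q_j(x,u)=\nabla F_j(x)^Tu+\tfrac12\,u^T\nabla^2F_j(x)u .
$$

The function $u\mapsto\max_j q_j(x,u)$ is continuous, strictly convex and coercive, so it has exactly one minimizer. The *Newton direction* and the associated optimal value are

$$
s(x)=\operatorname*{arg\,min}_{u\in\mathbb R^n}\ \max_j q_j(x,u),
\qquad
\theta(x)=\max_j q_j(x,s(x)). \tag{1}
$$

**Newton Algorithm** [6]. Fix $x_0\in U$ and $\sigma\in(0,1)$. For $k=0,1,\dots$:

1. Compute $s_k=s(x_k)$ and $\theta(x_k)$.
2. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ for which $x_k+ts_k\in U$ and
$$
F_j(x_k+ts_k)\le F_j(x_k)+\sigma t\,\theta(x_k)\qquad\text{for all } j. \tag{2}
$$
3. Set $x_{k+1}=x_k+t_ks_k$.

In [6] the algorithm stops when $\theta(x_k)=0$. In that case $s_k=0$, by uniqueness of the minimizer, and the rules above continue the sequence as a constant with $t_k=1$. Finite termination therefore needs no separate treatment.

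## 4 An Auxiliary Result

**Lemma 1.** *Let $x\in U$ and $s=s(x)$.*

1. *For every $d\in\mathbb R^n$ there is an index $j$ with $q_j(x,s)=\theta(x)$ and*
$$
\big(\nabla F_j(x)+\nabla^2F_j(x)s\big)^Td\ \ge\ 0. \tag{3}
$$
2. *If $a>0$ and $\nabla^2F_j(x)\ge aI$ for all $j$, then*
$$
\theta(x)\le-\frac a2\|s\|^2
\qquad\text{and}\qquad
\max_j\nabla F_j(x)^Ts\le-a\|s\|^2. \tag{4}
$$

*Proof.* The left side of (3) is the derivative of $q_j(x,\cdot)$ at $s$ along $d$. If item 1 failed, each model would either be below $\theta(x)$ at $s$, or equal $\theta(x)$ there and have a negative derivative along $d$. All $m$ models would then be below $\theta(x)$ at $s+td$ for small $t>0$, contradicting (1).

For item 2, let $i$ be the index that item 1 provides for $d=-s$. Then

$$
\theta(x)=q_i(x,s)=\big(\nabla F_i(x)+\nabla^2F_i(x)s\big)^Ts-\tfrac12 s^T\nabla^2F_i(x)s\le-\frac a2\|s\|^2 .
$$

Hence $\nabla F_j(x)^Ts\le q_j(x,s)-\frac a2\|s\|^2\le\theta(x)-\frac a2\|s\|^2\le-a\|s\|^2$ for every $j$. $\square$

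## 5 Superlinear Convergence

The following is Theorem 7 of [6]. The original also lists an upper bound on the Hessians in (a), which we do not use.

**Theorem 2.** *Let $V\subset U$, $\sigma\in(0,1)$ and $a,r,\delta,\varepsilon>0$. Assume that*

- (a) *$\nabla^2F_j(x)\ge aI$ for all $x\in V$ and all $j$;*
- (b) *$\|\nabla^2F_j(x)-\nabla^2F_j(y)\|\le\varepsilon$ for all $j$ and all $x,y\in V$ with $\|x-y\|<\delta$;*
- (c) *$\kappa:=\varepsilon/a\le1-\sigma$;*
- (d) *$B[x_0,r]\subset V$;*
- (e) *$\|s(x_0)\|\le\min\{\delta,\ r(1-\kappa)\}$.*

*Then the algorithm started at $x_0$ satisfies, for every $k$,*

1. $\|x_k-x_0\|\le\|s_0\|\,\dfrac{1-\kappa^k}{1-\kappa}$,
2. $\|s_k\|\le\kappa^k\|s_0\|$,
3. $t_k=1$,
4. $\|s_{k+1}\|\le\kappa\|s_k\|$.

*The iterates converge superlinearly to a locally Pareto-optimal point $\bar x$, and*

$$
\|\bar x-x_0\|\le\frac{\|s_0\|}{1-\kappa}\le r. \tag{5}
$$

*Proof.* Items 1 and 2 are trivial for $k=0$. Assume that they hold for some $k$. By (e), $\|s_k\|\le\delta$ and

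$$
\|x_k-x_0\|+\|s_k\|\le\|s_0\|\,\frac{1-\kappa^{k+1}}{1-\kappa}\le r, \tag{6}
$$

so the segment from $x_k$ to $x_k+s_k$ lies in $V$. Put

$$
E_{kj}(t)=\nabla^2F_j(x_k+ts_k)-\nabla^2F_j(x_k),
\qquad
\varepsilon_k=\max_j\int_0^1\|E_{kj}(t)\|\,dt .
$$

By (b), $\|E_{kj}(t)\|\le\varepsilon$ for $0\le t<1$, and so $\varepsilon_k\le\varepsilon$. Taylor's formula, (4) and (c) give, in this order,

$$
F_j(x_k+s_k)-F_j(x_k)\ \le\ \theta(x_k)+\frac\varepsilon2\|s_k\|^2\ \le\ (1-\kappa)\,\theta(x_k)\ \le\ \sigma\,\theta(x_k).
$$

Thus $t_k=1$, which is item 3. Consequently

$$
\nabla F_j(x_{k+1})=\nabla F_j(x_k)+\nabla^2F_j(x_k)s_k+\int_0^1E_{kj}(t)s_k\,dt ,
$$

and (3) at $x_k$ yields the key inequality

$$
\max_j\nabla F_j(x_{k+1})^Td\ \ge\ -\varepsilon_k\|s_k\|\,\|d\|\qquad\text{for all } d\in\mathbb R^n. \tag{7}
$$

For $d=s_{k+1}$ the left side is at most $-a\|s_{k+1}\|^2$, by (4) at $x_{k+1}\in V$. Therefore

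$$
\|s_{k+1}\|\le\frac{\varepsilon_k}{a}\,\|s_k\|. \tag{8}
$$

This gives item 4 for $k$ and item 2 for $k+1$, while (6) gives item 1 for $k+1$. The induction is complete.

By item 4 the series $\sum s_k$ converges absolutely. Hence $x_k$ tends to a point $\bar x$, and

$$
e_k:=\|\bar x-x_k\|\le\sum_{i\ge k}\|s_i\|\le\frac{\|s_k\|}{1-\kappa}. \tag{9}
$$

Taking $k=0$ and using (e) gives (5); in particular $\bar x\in U$. The Hessians are continuous at $\bar x$, so $\varepsilon_k\to0$. By (9), (8) and the triangle inequality,

$$
e_{k+1}\le\frac{\varepsilon_k}{a-\varepsilon}\,\|s_k\|\le\frac{\varepsilon_k}{a-\varepsilon}\,(e_k+e_{k+1}).
$$

For large $k$ this reads $e_{k+1}\le\varepsilon_ke_k/(a-\varepsilon-\varepsilon_k)$, so the convergence is superlinear.

Finally, take $y\ne\bar x$ in a ball centered at $\bar x$ and contained in $U$. Letting $k\to\infty$ in (7) with $d=y-\bar x$ shows that $\nabla F_j(\bar x)^T(y-\bar x)\ge0$ for some $j$. Since $F_j$ is strictly convex on the ball, $F_j(y)>F_j(\bar x)$. Hence $\bar x$ is locally Pareto-optimal. $\square$

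The table shows which parts of the original argument have been replaced.

| Purpose | In [6] | Here |
|---|---|---|
| Describing $s(x)$ | Constrained reformulation, Slater's condition, KKT system, strong duality | Lemma 1 |
| Comparing consecutive steps | Weighted objective, dual bound on $\theta$, conversion back to a step length (Lemmas 5 and 6) | $d=s_{k+1}$ in (7) |
| Stationarity of the limit | Continuity of $\theta$ by equicontinuity, and description of its zeros (Lemma 2) | $k\to\infty$ in (7) |
| Superlinear rate | Checking (a)–(e) again on shrinking balls with new constants | $\varepsilon_k\to0$ in (8) |

Corollaries 8 and 9 of [6] do not need the replaced tools either. Let $K\subset U$ be compact and nonempty, and choose $r>0$ so that the compact set $V=K+B[0,r]$ lies in $U$. There are $0<a\le b$ with $aI\le\nabla^2F_j\le bI$ on $V$ for all $j$. Put $\varepsilon=(1-\sigma)a$. Uniform continuity of the Hessians on $V$ provides a $\delta>0$ satisfying (b). Theorem 2 then applies from every starting point $x$ such that

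$$
x\in K\qquad\text{and}\qquad\|s(x)\|\le\min\{\delta,\sigma r\}. \tag{10}
$$

First let $K\subset U$ be a closed ball of positive radius centered at a locally Pareto-optimal point $\hat x$. The objectives have no common descent direction at $\hat x$, so for each $x\in K$ some $j$ satisfies $\nabla F_j(\hat x)^Ts(x)\ge0$. For this $j$, (4) gives

$$
a\|s(x)\|^2\le\big(\nabla F_j(\hat x)-\nabla F_j(x)\big)^Ts(x).
$$

Thus $a\|s(x)\|\le\max_j\|\nabla F_j(\hat x)-\nabla F_j(x)\|$, and (10) holds for all $x$ near $\hat x$. This proves the first corollary.

**Corollary 3.** *Every locally Pareto-optimal point has a neighborhood such that, from any $x_0$ in it, the iterates converge superlinearly to some locally Pareto-optimal point.*

Next let $K=\{x\in U:F(x)\le z\}$ be a compact level set containing $x_0$. By (4), $\|s(x)\|\le\|\nabla F_1(x)\|/a\le M$ on $K$ for some $M>0$. Put $\bar t=\min\{a/b,\ r/M\}\le1$. For $x\in K$, $s=s(x)$ and $0<t\le\bar t$, the segment from $x$ to $x+ts$ lies in $V$, and

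$$
F_j(x+ts)-F_j(x)\le t\,\nabla F_j(x)^Ts+\frac{bt^2}2\|s\|^2\le t\,q_j(x,s)\le t\,\theta(x)\le\sigma t\,\theta(x).
$$

By induction, the line search ends with $t_k\ge\bar t/2$ and the iterates stay in $K$. From (2) and (4) we get $F_1(x_k)-F_1(x_{k+1})\ge\frac14\sigma\bar t a\|s_k\|^2$. Since $F_1$ is bounded on $K$, it follows that $s_k\to0$, so some iterate satisfies (10). Applying Theorem 2 from that iterate proves the second corollary.

**Corollary 4.** *If $x_0$ lies in a compact level set of $F$, the iterates converge superlinearly to a locally Pareto-optimal point.*

## 6 Quadratic Convergence

Inequality (8) records the actual variation of the Hessians along each step, so it also gives Theorem 10 of [6].

**Theorem 5.** *Let the hypotheses of Theorem 2 hold, and let each $\nabla^2F_j$ be Lipschitz continuous on $V$ with constant $L$. Put $\tau_k=(L/a)\|s_k\|$ and $e_k=\|\bar x-x_k\|$, and fix $\zeta\in(0,\frac12)$. For all large $k$ we have $\tau_k<\zeta$ and*

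$$
e_{k+1}\ \le\ \frac La\,\frac{2-\tau_k}{4(1-\tau_k)^2}\,e_k^2
\ \le\ \frac La\,\frac{1-\tau_k}{(1-2\tau_k)^2}\,e_k^2
\ \le\ \frac La\,\frac{1-\zeta}{(1-2\zeta)^2}\,e_k^2 . \tag{11}
$$

*In particular, the convergence is $q$-quadratic.*

*Proof.* By item 4 of Theorem 2, $\tau_k$ is nonincreasing and tends to $0$. Fix $k$ with $\tau_k<\zeta$. The Lipschitz condition gives $\varepsilon_i\le\frac L2\|s_i\|$, so (8) implies $\|s_{i+1}\|\le\frac{\tau_k}2\|s_i\|$ for all $i\ge k$. Summing the geometric series, we obtain

$$
e_{k+1}\le\frac{\tau_k}{2-\tau_k}\,\|s_k\|=\frac La\,\frac{\|s_k\|^2}{2-\tau_k},
\qquad
e_k\ge\|s_k\|-e_{k+1}\ge\frac{2(1-\tau_k)}{2-\tau_k}\,\|s_k\| .
$$

Eliminating $\|s_k\|$ gives the first inequality in (11). The second holds because $(2-\tau_k)/4\le\frac12\le1-\tau_k$ and $1-\tau_k\ge1-2\tau_k>0$. The third holds because $(1-\tau)/(1-2\tau)^2$ is increasing on $[0,\frac12)$. $\square$

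The last two bounds in (11) are those stated in [6]. The coefficient in the first tends to $L/(2a)$, the usual constant for the scalar Newton method. Other refinements under Lipschitz-type conditions can be found in [12].

## 7 Conclusions

For objectives with continuous, positive definite Hessians, the superlinear and quadratic convergence theorems of [6] follow, under their original hypotheses, from Taylor's formula and the first-order condition (3). No weighted sum of the objectives has to be formed.

The proof uses (3) only along the reversed step, the next step and the direction toward a competing point. For this reason it also accommodates a closed convex feasible set $C$ containing $x_0$, such as the boxes in the experiments of [6]. Restrict (1) to those $u$ with $x+u\in C$. For $x\in C\cap U$, the proof of item 1 of Lemma 1 remains valid whenever $x+s+d\in C$. This covers $d=-s$, which gives (4). It also gives (7) whenever $x_{k+1}+d\in C$, which covers $d=s_{k+1}$. In the last paragraph of the proof of Theorem 2, take $y\in C$ and put $d=y-x_{k+1}$ before passing to the limit. With no other change, Theorems 2 and 5 hold for the constrained method, with local Pareto optimality understood relative to $C$.
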